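# Consistency of difference-based tests in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model $Y=m(X)+\varepsilon$, independence of $\varepsilon$ and $X$ can be tested through differences of neighboring responses. Differencing symmetrizes the error, so such tests appear to be blind to changes in skewness. We show that, when the conditional distribution function of $Y$ given $X$ is jointly continuous, the tails of $\varepsilon$ decide the matter. The tests are consistent against every alternative whose tails are lighter than $\exp(-cy^{3/2})$ for all $c$, whereas no fixed $c$ suffices. For fixed $c$, they detect every variation of the conditional third central moment exceeding $8/(45c^2)$, and this constant is optimal. For Lipschitz alternatives with tails $\exp(-y^p)$, $p>3/2$, the detection boundary in a moment and Fourier distance has exact order $(\log n)^{-(2-3/p)}$. For a general contrast of neighboring responses the critical exponent is $k/(k-1)$, where $k\ge2$ is the order of the first vanishing power sum of its coefficients. The proofs use the theory of entire functions.

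*AMS 2020 subject classifications.* Primary: 62G08, 62G10, 62G20; secondary: 60E10, 30D20.

*Key words and phrases.* Airy equation, consistency, detection boundary, phase retrieval, test for independence.

## 1 Introduction

Suppose that a response $Y$ and a real covariate $X$ satisfy
$$Y=m(X)+\varepsilon, \tag{1.1}$$
where $m(x)$ is a location functional, such as the mean or the median, of the conditional distribution function (df) $F_x=F(\cdot|x)$ of $Y$ given $X=x$. The hypothesis
$$H_0:\ \varepsilon \text{ is independent of } X \tag{1.2}$$
says that the $F_x$ are translates of a single df. Einmahl and Van Keilegom (2003, 2008a) test it without estimating $m$. They apply Kolmogorov-Smirnov, Cramér-von Mises and Anderson-Darling statistics to differences of neighboring responses, and they derive the null limits. Tests that estimate $m$ are studied in Einmahl and Van Keilegom (2008b) and Neumeyer (2009).

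We ask when the difference-based tests are omnibus. A first difference taken near $x$ has, approximately, characteristic function $|\phi_x|^2$, where $\phi_x$ is that of $F_x$. All odd cumulants are lost. For this reason Remark 2.1 of the 2003 report states that changes in the third moment go undetected, and proposes second differences as a remedy. In a regression model, however, $F_x$ usually moves continuously with $x$. The question is then whether the shape of $F_x$ can change *continuously* while $|\phi_x|$ stays fixed.

Sometimes it can. A standard normal variable plus the difference of Poisson variables with means $x$ and $1-x$, all independent, is an example. We prove that it cannot when the tails are lighter than $\exp(-cy^{3/2})$ for every $c$, and that this condition is sharp. So for bounded or sub-Gaussian errors, first differences detect every continuous alternative, changes of skewness included. We also find how much skewness can be hidden at the critical exponent, and how small a change can be detected above it. The worst-case rate turns out to be logarithmic.

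Recovering a distribution from $|\phi|$ is a phase retrieval problem. The description of its solutions through the zeros of $\phi$ goes back to Akutowicz (1956) and Walther (1963). See Rosenblatt (1984) and Grohs et al. (2020) for later work, and Carnal and Fel'dman (1995) for probability measures. The role of power sums of the coefficients is classical in the theory of linear forms (Kagan et al. (1973)). The exponent $3/2$ is known from uniqueness theorems for Korteweg-de Vries equations (Escauriaza et al. (2007)), where solutions may change sign. Our counterexamples are *positive* solutions of the linear equation. Producing positivity by convolution is an idea of Ruzsa and Székely (1983), refined by Mattner (1999) to keep all moments finite; here we need the optimal tail. To our knowledge the threshold, the constant and the rates below are new.

Section 2 treats fixed alternatives and Section 3 local ones. The Appendix contains four lemmas, of which the main ones are a stability inequality along paths of distributions and the construction showing that it is sharp.

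## 2 Fixed Alternatives

The statistics depend on the covariates only through their ranks, and we take $X$ uniform on $[0,1]$. We assume throughout that

(C) $F(y|x)$ is continuous in $(x,y)\in[0,1]\times\mathbb R$.

Then $x\mapsto F_x$ is uniformly continuous in the supremum norm $\|\cdot\|$, and the family $(F_x)$ is tight.

Fix a contrast $a=(a_0,\dots,a_r)$, with $a_0a_r\neq0$ and $\sum_\nu a_\nu=0$. Its *index* is
$$k=\inf\Big\{l\ge2:\ \sum_{\nu=0}^r a_\nu^l=0\Big\},$$
which is an odd integer or $\infty$. For finite $k$ put $q=k/(k-1)$. First differences, $a=(-1,1)$, have $k=3$ and $q=3/2$. Second differences, $a=(1,-2,1)$, have $k=\infty$.

Take $n+r$ independent copies of $(X,Y)$. Let $X_{(j)}$ be the ordered covariates and $Y_{[j]}$ the corresponding responses, and set
$$V_j=\sum_{\nu=0}^r a_\nu Y_{[j+\nu]},\qquad j=1,\dots,n.$$
Let $\hat F$ be the empirical df of the pairs $(X_{(j)},V_j)$, with marginals $\hat F_X$ and $\hat G$. With $\omega(u)=u(1-u)$ and $0/0=0$, the test statistics are
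$$T_{n,KS}=\sqrt n\,\sup|\hat F-\hat F_X\hat G|,\qquad T_{n,CM}=n\iint(\hat F-\hat F_X\hat G)^2\,d\hat F_X\,d\hat G,$$
$$T_{n,AD}=n\iint\frac{(\hat F-\hat F_X\hat G)^2}{\omega(\hat F_X)\,\omega(\hat G)}\,d\hat F_X\,d\hat G .$$

Statements about $T_n$ apply to each of the three. We call the tests *consistent* if $T_n\xrightarrow{P}\infty$. We call them *inconsistent* if $T_n\xrightarrow{d}T$ for a finite $T$ with $P(T<t)>0$ for all $t>0$. In that case the limiting power is below 1 for every positive critical value. Write $\mu_l(F)$ for the $l$-th central moment of $F$.

**Theorem 2.1** *Let $k<\infty$.*

*(i) The tests are consistent against every alternative that satisfies (C) and*
$$\liminf_{y\to\infty}\ y^{-q}\log P(|\varepsilon|>y)=-\infty. \tag{2.1}$$

*(ii) For every $c>0$ they are inconsistent against an alternative with $m(x)=E(Y|X=x)=0$ and*
$$P(|\varepsilon|>y\,|\,X=x)\le2e^{-cy^q},\qquad 0\le x\le1,\ y\ge0.$$
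*The conditional density of this alternative is positive and real-analytic in $(x,y)$, and $\mu_k(F_x)$ is strictly increasing in $x$.*

The next theorem describes the critical case for first differences.

**Theorem 2.2** *Let $k=3$ and $c>0$. Consider models that satisfy (C) and*
$$\limsup_{y\to\infty}\ y^{-3/2}\log P(|\varepsilon|>y\,|\,X=x)\le-c\qquad\text{for all }x, \tag{2.2}$$
*and put $\Omega=\sup_{x,x'}|\mu_3(F_x)-\mu_3(F_{x'})|$. The tests are consistent whenever*
$$\Omega>\frac{8}{45c^2}.$$
*They are inconsistent against some such models with $\Omega$ arbitrarily close to $8/(45c^2)$.*

**Remark 2.1** Every odd $k\ge3$ occurs as an index. Choose $u\in(1,2)$ with $u^k+2(1-u/2)^k=2$, and take $a=(u,-1,-1,1-u/2,1-u/2)$. The exponential sum $l\mapsto u^l-2+2(1-u/2)^l$ has three terms, so $1$ and $k$ are its only real zeros.

For the proofs, let $G_x$ be the df of $\sum_\nu a_\nu Y_\nu$ when the $Y_\nu$ are i.i.d. with df $F_x$. It does not change when $F_x$ is translated. Put
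$$\eta=\sup_{x,x'}\|G_x-G_{x'}\|.$$
For df's $F,F'$ with finite $k$-th moments, whose centered versions have characteristic functions $\phi,\phi'$, define
$$d(F,F')=|\mu_k(F)-\mu_k(F')|+\sup_{t\in\mathbb R}\frac{|\phi(t)-\phi'(t)|}{(1+|t|)^k}. \tag{2.3}$$
This vanishes exactly when $F$ and $F'$ are translates. *Clipping* $Y$ at $A$ means replacing it by $\max(-A,\min(Y,A))$. The letter $C$ denotes constants that may change from line to line.

**Proof of Theorem 2.1** (i) By Lemma A.3 it suffices to show that $\eta=0$ implies $H_0$. Suppose that all $G_x$ equal $G$, and let $V$ have df $G$. For each $x$, $V$ is distributed as $\sum a_\nu\varepsilon_\nu$ with independent errors at $x$. Hence
$$P\Big(|V|>y\sum|a_\nu|\Big)\le(r+1)P(|\varepsilon|>y\,|\,X=x).$$
By tightness there is a $y_0$ such that $|\sum_{\nu\ge1}a_\nu Y_\nu|\le y_0$ with probability at least $1/2$, for all $x$. So $P(|Y|>y\,|\,X=x)\le2P(|V|>|a_0|y-y_0)$. Together these give, for $y\ge1$,
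$$\sup_xP(|Y|>Cy\,|\,X=x)\le2(r+1)\inf_xP(|\varepsilon|>y\,|\,X=x)\le2(r+1)P(|\varepsilon|>y). \tag{2.4}$$

By (2.1) and (2.4) there are $A_j\to\infty$ and $L_j$ with $L_j/A_j^q\to\infty$ such that
$$\sup_xP(|Y|>A_j\,|\,X=x)\le e^{-L_j}/(2r+2).$$
Let $F_{x,j}$ be the conditional df of $Y$ clipped at $A_j$. This family is weakly continuous in $x$, and its value of $\eta$ is at most $e^{-L_j}$. Lemma A.1 yields
$$d(F_{x,j},F_{0,j})\le CA_j^kL_j^{1-k}=C(A_j^q/L_j)^{k-1}\to0.$$
Since $F_{x,j}\to F_x$ and $F_{0,j}\to F_0$ weakly, there are real $b_j$ with $e^{itb_j}\phi_x(t)\to\phi_0(t)$ for all $t$. Thus translates of $F_x$ converge weakly to $F_0$. The $b_j$ must then be bounded, and $F_0$ is a translate of $F_x$.

(ii) Let $f_u$, $|u|\le b$, be the densities of Lemma A.2, and let $\xi_x$ have density $f_{b(2x-1)}$. Given $X=x$, let $Y$ be distributed as $\lambda\xi_x$, with $\lambda>0$. By (A.3), $E\xi_x=0$ and $E\xi_x^k=k!\,b(2x-1)$. Because $\sum a_\nu^k=0$, the product $\prod_\nu M_u(a_\nu z)$ does not depend on $u$, so $\eta=0$.

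Taking $s$ to be a small multiple of $|y|^{1/(k-1)}$ in (A.4), we find $P(|\xi_x|>y)\le2\exp(-c_0y^q)$ for some $c_0>0$. A small $\lambda$ therefore gives the required tail. The second bound in (A.4) shows that the conditional laws are Lipschitz in $x$ in total variation, and Lemma A.4 applies. $\square$

**Proof of Theorem 2.2** Suppose that $\eta=0$. By Lemma A.3 we have to show that $\Omega\le8/(45c^2)$. Let $M_x$ be the moment generating function of the centered $F_x$. By (2.2) and the first inequality in (2.4), $M_x(z)$ is entire in $z$ and continuous in $(x,z)$. Since $\sup_{y>0}(sy-cy^{3/2})=4s^3/(27c^2)$ for $s>0$, we have
$$\limsup_{s\to\pm\infty}|s|^{-3}\log M_x(s)\le\tau:=\frac4{27c^2}. \tag{2.5}$$
Positivity of the measure gives the ridge inequality
$$|M_x(s+it)|\le M_x(s). \tag{2.6}$$

The entire function $\prod_\nu M_x(a_\nu z)$ does not depend on $x$, so the zeros of all the $M_x$ lie in one discrete set. By Rouché's theorem the multiplicity at each point of this set is locally constant in $x$, and hence constant. By Hadamard's theorem, $M_x/M_{x'}$ is the exponential of a polynomial of degree at most 3. The means are zero, and the variances agree because $\sum a_\nu^2>0$. Therefore
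$$M_x(z)=M_{x'}(z)e^{\gamma z^3},\qquad 6\gamma=\mu_3(F_x)-\mu_3(F_{x'}).$$

We now use a Phragmén-Lindelöf argument, in the tradition of Morgan (1934). Let $h(\theta)=\limsup_{\rho\to\infty}\rho^{-3}\log|M_{x'}(\rho e^{i\theta})|$ be the indicator of $M_{x'}$. That of $M_x$ is $h(\theta)+\gamma\cos3\theta$. By (2.5), $h(0)\le\tau-\gamma$ and $h(\pi)\le\tau$. Applying (2.6) to $M_{x'}$ at the angle $\pi/3$ and to $M_x$ at the angle $2\pi/3$, we get
$$h(\pi/3)\le\frac{\tau-\gamma}8,\qquad h(2\pi/3)+\gamma\le\frac{\tau-\gamma}8 .$$
The indicator of a nonzero entire function bounded by $C\exp(C|z|^3)$ satisfies $h(\theta)+h(\theta+\pi/3)\ge0$ (Levin (1964), Chapter I, §16). Adding the two inequalities gives $\gamma\le(\tau-\gamma)/4$. Hence $6\gamma\le6\tau/5=8/(45c^2)$.

For sharpness, use the variables $\xi_x$ of the previous proof with $b<1/9$. They have $\Omega=12b$. Taking $s^2=|y|/(3+3b)$ in (A.4) shows that (2.2) holds with $c^2=4/(27(1+b))$. So
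$$c^2\Omega=\frac{48b}{27(1+b)}\to\frac8{45}\qquad(b\uparrow1/9).$$
Rescaling $\xi_x$ produces any prescribed $c$ and preserves $c^2\Omega$. $\square$

**Remark 2.2** For $k=\infty$ the critical exponent is 1, by classical arguments. Suppose that $Ee^{\delta|\varepsilon|}<\infty$ for some $\delta>0$ and that $\eta=0$. By (2.4) each $F_x$ is determined by its cumulants. Those of order $l\ge2$ equal the cumulants of $G$ divided by $\sum a_\nu^l$, so $H_0$ holds.

For $p<1$, take a density $f(y)\le C\exp(-|y|^p)$ whose characteristic function has compact support, for instance the normalized square of the Fourier transform of an even Gevrey bump function. Let $F_x$ have density $f(y)(1+x\cos\lambda y)$. The nonzero $|a_\nu|$ are not all equal, since otherwise $k=3$. For large $\lambda$ it follows that $\prod_\nu\phi_x(a_\nu t)$ does not depend on $x$, although $|\phi_x(\lambda)|=x/2$. By Lemma A.4 the tests are inconsistent. Spectral gaps are used in a similar way by Jaming and Kolountzakis (2003).

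## 3 Local Alternatives

Let $k<\infty$, $q<p\le\infty$ and $K\ge2$. Denote by $\mathcal P(p,K)$ the class of models that satisfy (C),
$$\|F_x-F_{x'}\|\le K|x-x'|, \tag{3.1}$$
and
$$P(|Y|>y\,|\,X=x)\le K\exp(-(y/K)^p) \tag{3.2}$$
for all $x,x'$ and $y\ge0$. For $p=\infty$, (3.2) means $|Y|\le K$. We measure the departure from $H_0$ by $\Delta(P)=\sup_{x,x'}d(F_x,F_{x'})$, and we set
$$\delta_n=(\log n)^{-(k-1-k/p)}.$$

**Theorem 3.1** *There are positive constants $C_1,C_2$, depending only on $a,p,K$, with the following properties.*

*(i) If $P_n\in\mathcal P(p,K)$ and $\Delta(P_n)\ge C_1\delta_n$, then $T_n\xrightarrow{P}\infty$ under $P_n$.*

*(ii) For large $n$ there are $P_n\in\mathcal P(p,K)$ with $\Delta(P_n)\ge C_2\delta_n$ under which $T_n$ has the same limit distribution as under $H_0$ with $m=0$ and uniform errors. Each of the two terms of $d(F_0,F_1)$ is at least $C_2\delta_n$.*

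**Remark 3.1** For first differences, $\delta_n=(\log n)^{-1/2}$ in the sub-Gaussian case and $\delta_n=(\log n)^{-2}$ in the bounded case. Second differences do much better for skewness. The third moment of their $G_x$ is $-6\mu_3(F_x)$, so integration by parts and (3.2) give $\Omega\le C\eta\log^3n+C/n$. By Lemma A.3 they detect $\Omega\ge n^{-1/11}$, an exponent we have not optimized. In these classes, then, both procedures detect every fixed change of skewness, but only second differences do so at a polynomial rate.

**Proof of Theorem 3.1** We use the following consequence of the Cauchy-Schwarz inequality. If two random variables have bounded $2k$-th moments and differ with probability $O(1/n)$, then both terms of the distance $d$ between their df's are $O(n^{-1/2})$.

(i) Let $P\in\mathcal P(p,K)$ have $\eta<n^{-1/10}$. Clip $Y$ at $A=K(\log n)^{1/p}$. This changes $Y$ with conditional probability at most $K/n$, so for large $n$ the clipped family has $\eta\le n^{-1/11}$. Lemma A.1 with $L=(\log n)/11$ gives
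$$\Delta(P)\le CA^kL^{1-k}+Cn^{-1/2}\le C\delta_n .$$
If $C_1$ exceeds the last constant, then $\eta\ge n^{-1/10}$ under $P_n$ for large $n$. Lemma A.3 completes the proof.

(ii) Rescale the variables $\xi_x$ from the proof of Theorem 2.1 so that $P(|\xi_x|>y)\le2\exp(-y^q)$. The characteristic function of $\xi_1$ is that of $\xi_0$ times $\exp(\gamma(it)^k)$, for some $\gamma>0$. Put
$$B_n=(2\log n)^{1/q},\qquad \lambda_n=\tfrac12B_n^{q/p-1}.$$
Then $\lambda_n\to0$, and $\lambda_n^k$ is a constant multiple of $\delta_n$. Let $U$ be uniform on $[-1/2,1/2]$ and independent of $\xi_x$. Let $P_n^*$ be the model in which $Y$, given $X=x$, is distributed as $U+\lambda_n\xi_x$. Define $P_n$ in the same way, with $\xi_x$ clipped at $B_n$. Clipping occurs with probability at most $2n^{-2}$, so samples from the two models can be made to coincide with probability tending to 1.

Under $P_n^*$ we have $\eta=0$. The conditional laws are uniformly Lipschitz in total variation, and they lie within $\lambda_nE|\xi_x|$ of the law of $U$. Lemma A.4, applied to $P_n^*$ and to the fixed model $Y=U$, shows that the limit distributions agree.

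Under $P_n^*$ the $k$-th moments at $x=0$ and $x=1$ differ by $k!\gamma\lambda_n^k$. The characteristic functions at $t=1$ differ in absolute value by $(2\sin\frac12+o(1))\gamma\lambda_n^k$. Clipping changes these quantities by $O(n^{-1/2})$, which gives the lower bounds.

It remains to check that $P_n\in\mathcal P(p,K)$. The df of $U$ is 1-Lipschitz, so (A.4) gives $\|F_x-F_{x'}\|\le C\lambda_n|x-x'|$. Thus (C) and (3.1) hold for large $n$. Moreover $|Y|\le B_n^{q/p}$, which settles the case $p=\infty$. For $p<\infty$ and $1\le y\le B_n^{q/p}$,
$$P_n(|Y|>y\,|\,X=x)\le P(2\lambda_n|\xi_x|>y)\le2\exp\big(-y^qB_n^{q(p-q)/p}\big)\le2e^{-y^p}.$$
For $y<1$ the right hand side of (3.2) exceeds 1. $\square$

## Appendix

We use two results from Chapter I of Levin (1964).

*(E1) Cartan's estimate.* Let $\Phi$ be entire, with $\Phi(0)=1$ and $|\Phi(z)|\le e^{B|z|}$. For $\rho>0$ and $0<\epsilon\le1$, we have $\log|\Phi(z)|>-C\rho\log(e/\epsilon)$ on $|z|\le\rho$, outside discs whose diameters sum to at most $\epsilon\rho$. Here $C$ depends only on $B$.

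*(E2) Lindelöf's asymptotics.* Let $\sigma>0$ be non-integer. Let $\Pi$ be a canonical product of genus $\lfloor\sigma\rfloor$ with positive zeros, whose number in $[0,\rho]$ is asymptotic to $D\rho^\sigma$. Then $\Pi$ has order $\sigma$ and finite type, and
$$\rho^{-\sigma}\log|\Pi(\rho e^{i\theta})|\to\frac{\pi D\cos\sigma(\theta-\pi)}{\sin\pi\sigma},$$
locally uniformly for $0<\theta<2\pi$.

**Lemma A.1** *Let $k<\infty$. There are $C$ and $L_0$, depending only on $a$, such that the following holds. If $(F_x)_{0\le x\le1}$ is a weakly continuous family of df's on $[-A,A]$, $A\ge1$, and $\eta\le e^{-L}$ with $L\ge L_0$, then*
$$\sup_{x,x'}d(F_x,F_{x'})\le CA^kL^{1-k}.$$

**Proof** It suffices to compare $F_0$ and $F_1$. Center the distributions and divide by $2A$. This reduces the problem, at the cost of a factor $(2A)^k$, to mean zero laws on $[-1,1]$. Multiplying $a$ by a nonzero constant does not affect $\eta$, so we may assume that $\max|a_\nu|=1$ and that some $a_\nu$ equals 1.

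The function $\phi_x(z)$ is entire in $z$, continuous in $(x,z)$ and bounded by $e^{|\operatorname{Im}z|}$. By Jensen's formula it has at most $e\rho$ zeros in $|z|\le\rho$. Each of them is a zero of $\Phi_x(z)=\prod_\nu\phi_x(a_\nu z)$, the characteristic function of $G_x$. With $B=3(r+1)$, integration by parts gives
$$|\Phi_x(z)-\Phi_0(z)|\le e^{B|z|-L}.$$

We first show that the zeros hardly move. Let $\mathcal Z$ be the union over $x$ of the zero sets of the $\phi_x$. At points of $\mathcal Z$ with $|z|\le L/(2B)$ we have $|\Phi_0|\le e^{-L/2}$. Apply (E1) to $\Phi_0$ with $\epsilon=e^{-c_1L/\rho}$. Choosing first $c_1>0$ and then $c_2>0$ small, and putting $R=c_2L$, we find that for $0<\rho\le4R$,
$$\mathcal Z\cap\{|z|\le\rho\}\ \text{ is covered by discs of total diameter at most }\ \rho e^{-c_1L/\rho}\le\rho/8. \tag{A.1}$$

In particular, some circle $|z|=R'$ with $R\le R'\le2R$ misses $\mathcal Z$. By the argument principle, the number $N\le CL$ of zeros of $\phi_x$ inside it does not depend on $x$. These zeros form a continuous unordered $N$-tuple. Since $x$ ranges over an interval, they can be labeled as continuous functions $w_1(x),\dots,w_N(x)$ (Kato (1966), Theorem II.5.2).

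Put $\rho_j=|w_j(0)|\ge1/e$. The diameter of a connected set covered by discs is at most the sum of their diameters. So (A.1), with $\rho=2\rho_j$, shows that the path $w_j$ cannot reach the circle $|z|=2\rho_j$, and that
$$|w_j(1)-w_j(0)|\le2\rho_je^{-c_1L/(2\rho_j)}\le\rho_j/4. \tag{A.2}$$

Next we compare $\phi_0$ and $\phi_1$. Let $e_k(u)=(1-u)\exp(\sum_{l=1}^{k-1}u^l/l)$. Hadamard's theorem gives
$$\phi_x(z)=e^{p_x(z)}\prod_{\phi_x(w)=0}e_k(z/w),$$
where $p_x$ is the Taylor polynomial of $\log\phi_x$ of degree $k-1$. The $l$-th cumulant of $G_x$ is $\sum a_\nu^l$ times that of $F_x$. This factor is nonzero for $2\le l<k$, so the coefficients of $p_1-p_0$ are $O(e^{-L})$.

Put $\Lambda=L^{1-1/k}$. Let $|z|\le2\Lambda$, with $|z-w_j(0)|\ge1/(4N+4)$ for all $j$. We have $|\log e_k(u)|\le2|u|^k$ for $|u|\le1/2$. By the bound on the number of zeros, those outside $|w|=R'$ therefore contribute at most $C|z|^kL^{1-k}$ to the logarithm of either product. For the zeros inside,
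$$\frac{e_k(z/w_j(1))}{e_k(z/w_j(0))}=\exp\int_{w_j(0)}^{w_j(1)}\frac{z^k\,dw}{w^k(w-z)},$$
with integration along the segment. There are two cases.

If $\rho_j\ge4\Lambda$, then $|w|$ and $|w-z|$ are at least $\rho_j/4$ on the segment. By (A.2) the integral is bounded by
$$C|z|^k\rho_j^{-k}e^{-c_1L/(2\rho_j)}\le C|z|^kL^{-k}.$$

If $\rho_j<4\Lambda$, the segment has length at most $8\Lambda\exp(-c_1L^{1/k}/8)\le L^{-k-1}$. On it $|w|\ge1/4$ and $|w-z|\ge1/(CL)$, so the integral is again bounded by $C|z|^kL^{-k}$.

Summing over $j$, we obtain $\phi_1(z)=\phi_0(z)e^{g}$ with $|g|\le C(1+|z|)^kL^{1-k}\le C$. Hence
$$|\phi_1(z)-\phi_0(z)|\le Ce^{|\operatorname{Im}z|}(1+|z|)^kL^{1-k}.$$

Now let $t$ be real with $|t|\le\Lambda$. Some circle with center $t$ and radius in $[1,2]$ stays at distance at least $1/(4N+4)$ from every $w_j(0)$, because the excluded radii have measure less than $1/2$. By the maximum principle,
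$$\sup_{|z-t|\le1}|\phi_1(z)-\phi_0(z)|\le C(1+|t|)^kL^{1-k}.$$
For $|t|>\Lambda$ the same bound at $z=t$ is trivial. This controls the second term of (2.3), and Cauchy's inequality at $t=0$ controls the first. $\square$

**Lemma A.2** *Let $k\ge3$ be odd. There is a $b_k\in(0,1)$, with $b_3=1/9$, such that for each $0<b<b_k$ there are positive probability densities $f_u(y)$, $|u|\le b$, with the following properties. They are real-analytic in $(u,y)$, $f_0$ is symmetric, and their moment generating functions satisfy*
$$M_u(z)=M_0(z)e^{uz^k}. \tag{A.3}$$
*Moreover, for all $s\ge0$ and all $u,y$,*
$$f_u(y)\le C\exp\big((1+b)s^k+Cs^2-s|y|\big),\qquad|\partial_uf_u(y)|\le Ce^{-|y|}. \tag{A.4}$$

Relation (A.3) says that $\partial_uf+\partial_y^kf=0$, which for $k=3$ is the Airy equation.

**Proof** *Step 1: an entire function that decays along the imaginary axis.* For $\beta>0$, let $\Pi$ be the canonical product with zeros $(2\pi j/\beta)^{2/k}$, $j\ge1$. By (E2),
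$$\rho^{-k}\log|\Pi(\rho^2e^{2i\theta})|\to\tfrac12\beta\sin k\theta,\qquad0<\theta<\pi.$$
Put $\psi(z)=\Pi(z^2e^{2i\alpha})\Pi(z^2e^{-2i\alpha})$, where $\alpha=0$ if $k\equiv3\pmod4$ and $\alpha=\pi/k$ if $k\equiv1\pmod4$. Then $\psi$ is even, and real on the real axis. In these two cases its indicator on $[0,\pi/2]$ is, respectively,
$$h(\theta)=\beta\sin k\theta\qquad\text{and}\qquad h(\theta)=-\beta\sin(k\theta)\,I(\theta\ge\pi/k).$$
As for any function of finite type, $\log|\psi(\rho e^{i\theta})|\le(h(\theta)+o(1))\rho^k$ uniformly in $\theta$.

We need
$$h(\theta)+b\,|\cos^k\theta-\cos k\theta|<\cos^k\theta,\qquad0\le\theta\le\pi/2. \tag{A.5}$$
Since $h(\pi/2)=-\beta<0$, this holds if first $\beta$ and then $b_k$ are chosen small. For $k=3$ take $\beta=3^{-3/2}$. Then $\cos^3\theta-\cos3\theta=3\cos\theta\sin^2\theta$, and
$$\cos^3\theta-\tfrac13\cos\theta\sin^2\theta-\beta\sin3\theta=\Big(\cos\theta-\frac{\sin\theta}{\sqrt3}\Big)^2\Big(\cos\theta+\frac{\sin\theta}{\sqrt3}\Big).$$
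The right hand side is positive on $[0,\pi/2]$ except at $\pi/3$. Hence (A.5) holds for every $b<1/9$.

*Step 2: prescribing the growth along the real axis.* Let $\theta_1=2\pi/(3k)$ and $S=\{|\arg z|<\theta_1\}$. We have $h(\theta_1)\ge0$ and $\cos k\theta_1=-1/2$, and the zeros of $\psi$ are at a positive distance from $\partial S$. By (E2), $e^{\zeta^k}/\psi(\zeta)$ is holomorphic and $O(\exp(-|\zeta|^k/4))$ within a fixed distance of $\partial S$. With $\partial S$ positively oriented, define for $z\notin\partial S$
$$g(z)=e^{z^k}I(z\in S)-\frac{\psi(z)}{2\pi i}\int_{\partial S}\frac{e^{\zeta^k}\,d\zeta}{\psi(\zeta)(\zeta-z)} .$$
If $D$ is a disc of small fixed radius that meets $\partial S$, Cauchy's formula gives
$$g(z)=-\frac{\psi(z)}{2\pi i}\int_{\partial(S\setminus D)}\frac{e^{\zeta^k}\,d\zeta}{\psi(\zeta)(\zeta-z)},\qquad z\in D.$$
So $g$ extends to an entire function. Centering $D$ at $z$ when $z$ is near $\partial S$, we also see that $g(z)=e^{z^k}I(z\in S)+O(|\psi(z)|)$ in the whole plane.

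The function $g(z)+g(-z)$ is even, real on the real axis, and asymptotic to $e^{|s|^k}$ at real $s\to\pm\infty$. It therefore has a finite, even number $2l$ of real zeros. Divide it by the monic even polynomial with these zeros, multiply by $(1+z^2)^l$, and call the result $H$. Then $H$ is even, entire and positive on $\mathbb R$. Since $h(0)=0$, the function $Q(z)=H(z)e^{-z^k}$ tends to 1 as $z=s+it\to\infty$ in the half-strip $s\ge0$, $|t|\le1$. Hence $Q$ is uniformly continuous there, and $\inf_{s\ge0}Q(s)>0$.

Furthermore, for some $\delta>0$,
$$|H(z)e^{uz^k}|\le C\exp\big((1+u)s^k-\delta|z|^{k-2}t^2\big),\qquad s\ge0,\ t\in\mathbb R,\ |u|\le b. \tag{A.6}$$
For the term $O(|\psi|)$ this follows from (A.5). For the term $e^{z^k}I(z\in S)$ it holds because $1+u\ge1-b>0$ and $(\cos^k\theta-\cos k\theta)/\sin^2\theta$ has a positive lower bound on $(0,\theta_1]$.

*Step 3: positivity.* For $v\ge1$ define
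$$f_u(y)=\frac1{2\pi H(0)}\int_{-\infty}^\infty H(z)\exp\big(uz^k+\tfrac12vz^2-zy\big)\,dt,\qquad z=s+it.$$
By (A.6) and Cauchy's theorem the integral does not depend on $s\ge0$. Taking $s=0$ shows that $f_u(y)$ is real and analytic in $(u,y)$, and that $f_u(-y)=f_{-u}(y)$. So we may assume $y\ge0$. The first bound in (A.4), for $|f_u|$, follows from (A.6). The second follows by differentiating with $s=1$. By Fourier inversion,
$$\int e^{zy}f_u(y)\,dy=\frac{H(z)}{H(0)}\exp\big(uz^k+\tfrac12vz^2\big).$$

It remains to choose $v$ so that all $f_u$ are positive. Given $y\ge0$, let $s\ge0$ solve $y=vs+k(1+u)s^{k-1}$. Put $w^2=v+k(k-1)(1+u)s^{k-2}$ and substitute $t=\tau/w$. Then $f_u(y)$ is a positive multiple of
$$\int Q\Big(s+\frac{i\tau}w\Big)\exp\Big\{-\frac{\tau^2}2+(1+u)\sum_{j=3}^k\binom kjs^{k-j}\Big(\frac{i\tau}w\Big)^j\Big\}\,d\tau. \tag{A.7}$$
By (A.6) the integrand is bounded by $C\exp(-\delta'\tau^2)$, with $C$ and $\delta'>0$ independent of $s,u,v$. Since $s^{k-j}\le Cw^2$ and $w^2\ge v$, the sum is $O(v^{-1/2})$ for bounded $\tau$. As $v\to\infty$, (A.7) therefore equals $\sqrt{2\pi}\,Q(s)+o(1)$, uniformly in $s\ge0$ and $|u|\le b$. It is positive for one sufficiently large $v$. $\square$

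The last two lemmas hold for any contrast.

**Lemma A.3** *Under a fixed model with (C) and $\eta>0$, we have $T_n\xrightarrow{P}\infty$. The same holds under a sequence of models with (C), (3.1) and $\eta\ge n^{-1/10}$.*

**Proof** By (C) the $V_j$ are almost surely distinct. Put
$$D_{jl}=\#\{j'\le j:\ V_{j'}\text{ has rank at most }l\}-jl/n,\qquad0\le j,l\le n.$$
Then
$$T_{n,KS}=\frac{\max|D_{jl}|}{\sqrt n},\qquad T_{n,CM}=\frac1{n^3}\sum_{j,l}D_{jl}^2,\qquad T_{n,AD}=\frac1{n^3}\sum_{0<j,l<n}\frac{D_{jl}^2}{\omega(j/n)\omega(l/n)}. \tag{A.8}$$
The array $D_{jl}$ vanishes on the boundary and changes by at most 1 when one index changes by 1. If its largest absolute value is $M$, then $|D_{jl}|\ge M/2$ for at least $(M/4)^2$ pairs. Thus
$$T_{n,AD}\ge T_{n,CM}\ge T_{n,KS}^4/(64n),$$
and it suffices to prove $n^{-1/4}T_{n,KS}\xrightarrow{P}\infty$.

Let $\bar G=\int_0^1G_x\,dx$ and $J(u,y)=\int_0^u(G_x(y)-\bar G(y))\,dx$. The integrand is continuous in $x$ and has absolute value at least $\eta/3$ somewhere. So in the first case $J(u,y)\ne0$ for some $(u,y)$. In the second case the integrand is $(r+1)K$-Lipschitz, so $|J(u,y)|\ge\eta^2/C\ge n^{-1/5}/C$ for some $(u,y)$ depending on $n$.

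Given the covariates, the $V_j$ are $r$-dependent, and the df of $V_j$ differs from $G_{j/n}$ by at most $\sum_\nu\|F_{X_{(j+\nu)}}-F_{j/n}\|$. Also $\max_j|X_{(j)}-j/n|=O_P(n^{-1/2})$. By Chebyshev's inequality, the value of $\hat F-\hat F_X\hat G$ at $(X_{(\lceil nu\rceil)},y)$ is $J(u,y)+o_P(1)$ in the first case and $J(u,y)+O_P(n^{-1/2})$ in the second. The claim follows. $\square$

**Lemma A.4** *Let $P_n$ and $P$ satisfy (C), with $\eta=0$ under each $P_n$. Suppose that the conditional laws under $P_n$ are Lipschitz in $x$ in total variation, uniformly in $n$, and that they converge in total variation, uniformly in $x$, to those under $P$. Then $T_n\xrightarrow{d}T$ under $P_n$. The limit $T$ is finite, its law depends on the sequence only through $P$, and $P(T<t)>0$ for all $t>0$.*

**Proof** We condition on the covariates, for which we may assume $\max_j|X_{(j)}-j/n|\to0$. Let $G^{(n)}$ and $G$ be the common values of the $G_x$ under $P_n$ and $P$.

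The law of $V_j$ is within $C(X_{(j+r)}-X_{(j)})$ of $G^{(n)}$ in total variation. Apply a maximal coupling to each $V_j$, with independent auxiliary randomizations. This gives $r$-dependent variables $V_j'$, without ties, whose df is exactly $G^{(n)}$. The expected number of $j$ with $V_j'\ne V_j$ is bounded. Changing one $V_j$ changes each $D_{jl}$ by at most 1. By (A.8), it changes $T_{n,KS}$, $T_{n,CM}^{1/2}$ and $T_{n,AD}^{1/2}$ by $O(n^{-1/2}\log n)$. So we may compute the statistics from the uniform variables $U_j=G^{(n)}(V_j')$.

Put
$$Z_n(u,v)=n^{-1/2}\sum_{j\le nu}(I(U_j\le v)-v),\qquad W_n(u,v)=Z_n(u,v)-uZ_n(1,v).$$
As in Einmahl and Van Keilegom (2003), split the indices into residue classes, here modulo $r+1$. This writes $Z_n$ as a sum of sequential empirical processes of i.i.d. uniform variables, so $Z_n$ is asymptotically equicontinuous. By the central limit theorem for bounded $r$-dependent arrays, $Z_n$ converges weakly to a continuous centered Gaussian process $Z$ with covariance
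$$EZ(u,v)Z(u',v')=\int_0^{u\wedge u'}\sum_{|l|\le r}\operatorname{Cov}\big(I(U_0^x\le v),I(U_l^x\le v')\big)\,dx.$$
Here $U_l^x=G(\sum_\nu a_\nu Y^x_{l+\nu})$, and the $Y_l^x$ are i.i.d. with the conditional law at $x$ under $P$.

Let $W(u,v)=Z(u,v)-uZ(1,v)$. We have $n^{-1/2}D_{jl}=W_n(j/n,U_{(l)})$ and $\max_l|U_{(l)}-l/n|\xrightarrow{P}0$. Hence
$$T_{n,KS}\xrightarrow{d}\sup|W|,\qquad T_{n,CM}\xrightarrow{d}\iint W^2.$$
The part of $T_{n,AD}$ with $(j/n,l/n)\in[\delta,1-\delta]^2$ converges in the same way.

To bound the remaining part, let $S_N(v)$ be the centered number of points in $[0,v]$ among $N$ i.i.d. uniform variables. Doob's inequality for the martingale $S_N(v)/(1-v)$, applied on dyadic intervals and combined with symmetry, gives $E\sup_vS_N^2(v)/\omega(v)^{1/2}\le CN$. We apply this within each residue class, separately to the indices up to $j$ and beyond $j$, and obtain
$$E\sup_v\frac{W_n^2(j/n,v)}{\omega(v)^{1/2}}\le C\,\omega(j/n). \tag{A.9}$$

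Next, $U_{(l)}$ is at most the $l$-th order statistic of a fixed residue class, whenever that exists. The representation of uniform order statistics by exponential sums then gives $\max_lnU_{(l)}/l=O_P(1)$. The upper tail is symmetric, so $\max_{l<n}\omega(U_{(l)})/\omega(l/n)=O_P(1)$. By (A.9), the remaining part of $T_{n,AD}$ is at most an $O_P(1)$ factor, not depending on $\delta$, times a variable with expectation $O(\sqrt\delta)$. By (A.9) and Fatou's lemma, the corresponding part of the limiting integral also has expectation $O(\sqrt\delta)$. Letting $\delta\downarrow0$ gives
$$T_{n,AD}\xrightarrow{d}\iint\frac{W^2(u,v)}{\omega(u)\omega(v)}\,du\,dv<\infty.$$

The limits do not depend on the covariates, so the convergence also holds unconditionally. Each limit is the norm, or the squared norm, of a centered Gaussian element of a separable Banach space. Such an element lies in every ball around the origin with positive probability. $\square$
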